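\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{battle}{Battle}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Twin Demands: What the Census of an Infinite Server Queue Can and Cannot Tell}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An infinite server queue receives Poisson batches of customers, whose sojourn times are independent copies of a variable $S$ with a known distribution and a finite mean. We ask whether the stationary distribution of the number of customers determines the demand, that is, the batch rate and the batch size distribution. The answer depends on the complex zeros of $Z(z)=\int_0^\infty P(S>t)^z\,dt$. For each positive $r$ beyond the abscissa of convergence of $Z$, all demands with a finite $r$-th moment are determined if and only if $Z$ has no zero with real part greater than $r$. Demands with all moments finite are always determined. For the discrete fractional power law sojourn times of Toyoizumi's battles, we prove that $Z$ has zeros in its half-plane of convergence for every real order $q>1$. The stable region of these battles therefore contains a second threshold, below which different demands, even with different batch rates, give exactly the same stationary distribution.

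\medskip
\noindent[Popular Summary]

A hospital easily counts its occupied beds. It has much more trouble learning how often infection clusters occur and how large they are. Suppose that it knows the distribution of the bed count and that of the length of stay. Can it work out the clusters?

In an idealized hospital with unlimited beds, randomly timed clusters and independent stays, it can do so in principle when cluster sizes are light-tailed. With heavy tails it sometimes cannot. Two epidemics that have no cluster size in common may give the same distribution of the bed count. Whether this happens depends on the zeros of a zeta function built from the length of stay.
\end{abstract}

\maketitle

\section{Introduction}

Hospitals in a pandemic and online platforms both receive their customers in bursts. Toyoizumi \cite{Toy} modelled such providers by an infinite server queue with batch arrivals. He showed that, for Poisson arrivals, the queue is stable exactly when the longest sojourn time in a batch has a finite mean. (See \cite{Cong,YPM} for earlier criteria and \cite{MT} for networks.) He then staged battles between power law batch sizes of order $p$ and power law sojourn times of order $q>1$, which the servers win when $pq>1$. His advice to hospitals was to watch the distribution of the cluster size.

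Clusters are hard to observe, while the number of customers present is easy to record. We therefore ask the inverse question. \emph{If the sojourn time distribution is known, does the stationary distribution of the number of customers determine the demand?} For exponential or constant sojourn times it plainly does. We have not found the question treated for general sojourn times. Statistical work on infinite server queues, such as \cite{BP,Gol}, mostly estimates the sojourn time distribution from sample paths.

We answer the question for Poisson batches and independent sojourn times with any distribution of finite mean, provided that the demand satisfies the moment balance of \cite{Toy} with some slack. The criterion is the absence of zeros of one analytic function in a half-plane. For the power law battles this function is a Dirichlet series over binomial coefficients, and we show that it has zeros for every $q>1$.

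The closest earlier result is the cancellation theorem of Jacobsen, Mikosch, Rosi\'nski and Samorodnitsky \cite{JMRS} for power measures on $(0,\infty)$, where the zeros of a Mellin transform on one vertical line decide uniqueness. We compare the two in Appendix \ref{app:twin}. Our result on zeros is an analogue of the theorems of Davenport and Heilbronn \cite{DH} and Cassels \cite{Cas} on the Hurwitz zeta function.

\section{Zeta function of a sojourn time}\label{sec:zeta}

Throughout, the sojourn time $S$ is positive with $E[S]<\infty$, and $\bar F(t)=P(S>t)$. With the convention $0^z=0$, define
\begin{align}\label{eq:Z}
Z(z)=\int_0^\infty \bar F(t)^z\,dt ,
\end{align}
and let $\sigma_0=\inf\{\sigma>0:Z(\sigma)<\infty\}$. Then $0\le\sigma_0\le1$, and $1/\sigma_0$ is the supremum of the orders of the finite moments of $S$. The function $Z$ is analytic for $\re z>\sigma_0$ and positive at the real points of this half-plane. By a \emph{zero} of $Z$ we always mean one in this half-plane.

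For a positive integer $n$, $Z(n)$ is the expected minimum of $n$ independent sojourn times. For $0<z<1$, $Z(z)$ is the expected maximum over a batch whose size has the Sibuya distribution $(-1)^{n-1}\binom zn$, $n\ge1$ \cite{Sib}. Thus $Z$ continues the stability functional of \cite{Toy} to complex tail indices.

The $q$-th order discrete fractional power law of \cite{Toy} is the distribution on $\{1,2,\dots\}$ with $P(S>k)=1/b_k$, where
\begin{align}\label{eq:bk}
b_k=\prod_{i=1}^k\frac{q+i}{i}=\frac{k^q}{\Gamma(q+1)}\{1+O(1/k)\}.
\end{align}
Its point probabilities are positive and of exact order $k^{-1-q}$. For $q>1$ its zeta function is
\begin{align}\label{eq:Zq}
Z_q(z)=\sum_{k=0}^\infty\binom{k+q}{k}^{-z},
\end{align}
with $\sigma_0=1/q$ and $Z_q(1)=E[S]=q/(q-1)$. For example, $Z_2$ is a sum over the triangular numbers and $Z_3$ is a sum over the tetrahedral numbers.

\section{Infinite server queue and its census}\label{sec:census}

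Batches arrive as a Poisson process with rate $\lambda\in(0,\infty)$. Their sizes are copies of a positive integer variable $X$, and the sojourn times are copies of $S$. All of these are independent. The \emph{demand} is the sequence $\nu_n=\lambda P(X=n)$, $n\ge1$. Put
\begin{align}
g_\nu(u)=\sum_{n=1}^\infty\nu_n\{1-(1-u)^n\},\qquad 0\le u\le1 .
\end{align}
In this notation, Theorem 3 of \cite{Toy} says that the queue is stable if and only if $\int_0^\infty g_\nu(\bar F(t))\,dt<\infty$, and that the stationary number $L$ of customers then satisfies
\begin{align}\label{eq:census}
-\log E\left[(1-u)^L\right]=\int_0^\infty g_\nu(u\bar F(t))\,dt .
\end{align}
We call the distribution of $L$ the \emph{census}. For a fixed distribution of $S$, two different stable demands with the same census are \emph{twins}. A stable demand is \emph{determined} if it has no twin.

If $E[X^r]<\infty$ for some $r>\sigma_0$, then $g_\nu(u)=O(u^{\min(r,1)})$ and the queue is stable. This is the balance criterion of \cite{Toy} with a little slack. For every such $r$, we prove that
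\begin{equation}\label{eq:criterion}
\begin{gathered}
\text{all demands with $E[X^r]<\infty$ are determined}\\
\iff\ Z(z)\neq0\ \text{ for all }\re z>r
\end{gathered}
\end{equation}
(Theorem \ref{thm:twin} and Corollary \ref{cor:twin} in Appendix \ref{app:twin}). Each zero produces a pair of twins with no batch size in common. On the other hand, a demand with all moments finite is determined for every $S$, whether or not its moment problem has a unique solution.

For a simple example, let $S$ equal $1$ or $3$ with equal probabilities. Then $Z(z)=1+2^{1-z}$ vanishes at $1+i\pi/\log2$. The right side of \eqref{eq:census} is $g_\nu(u)+2g_\nu(u/2)$, which does not change when a multiple of $u\cos(\pi\log_2u)$ is added to $g_\nu$.

Zeros are common when stays last a whole number of days. For almost every distribution of $S$ on $\{1,\dots,m\}$, both sides of \eqref{eq:criterion} are equivalent to $Z(r)\le2$. For these distributions, all demands of finite mean are determined exactly when the mean stay is at most two days. In contrast, there are no zeros when $S$ has a positive, continuous and nondecreasing hazard rate on $(0,\infty)$. Both facts are proved in Appendix \ref{app:zeros}.

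\section{Battles against hidden demands}\label{sec:battles}

As in \cite{Toy}, the pair $(p,q)$ means that $X$ and $S$ have discrete fractional power laws of orders $p$ and $q$. For $q>1$, let $p^*(q)$ be the supremum of $1/q$ and the real parts of the zeros of $Z_q$. Let $\bar p(q)$ be the unique real solution of $Z_q(\bar p)=2$. Our second main result is that
\begin{align}\label{eq:window}
\frac1q<p^*(q)\le\bar p(q)\quad\text{for every real } q>1,
\end{align}
with equality on the right when $q$ is transcendental (Theorem \ref{thm:power} in Appendix \ref{app:power}).

By Corollary \ref{cor:twin}, the stable region $p>1/q$ splits in two, whatever the rate $\lambda$. For $1/q<p<p^*(q)$ the demand has twins, and the census does not even determine $\lambda$. For $p>p^*(q)$ the demand is determined among all stable demands. We now settle the four battles of \cite{Toy}, in their original order.

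\begin{battle}[Exponential sojourn times; the demand is determined]
If $S$ is exponential with mean $1/\mu$, then $Z(z)=1/(\mu z)$ has no zero. This agrees with the explicit generating function in Corollary 1 of \cite{Toy}, from which $\lambda P(X\ge n)$ can be read directly.
\end{battle}

\begin{battle}[The pair $(1,2)$; the demand is determined]
Since $Z_2(1)=2$, this pair lies exactly on the curve $p=\bar p(q)$. However, both $6$ and $6^2$ are triangular numbers, and this relation forces $p^*(2)<1$ (Theorem \ref{thm:power}). Hence the demand has no twin. The outcome is fragile. For every transcendental $q\in(1,2)$ we have $p^*(q)=\bar p(q)>1$, so the demand of the pair $(1,q)$ has twins. In particular, $p^*$ is discontinuous at $2$.
\end{battle}

\begin{battle}[The pair $(1/2,2)$; the demand eventually hides]
This queue is unstable, so we consider the number $L(t)$ of customers at time $t$ after an empty start. By Lemma 1 of \cite{Toy}, its distribution is the census for the sojourn time $\min(S,t)$. The corresponding zeta function is $Z^{(t)}(z)=\int_0^t\bar F(s)^z\,ds$, for which $\sigma_0=0$. It is constant if $t\le1$. If $1<t\le3$ and $\re z\ge1/2$, then
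\begin{align}
|Z^{(t)}(z)-1|\le3^{-1/2}+6^{-1/2}<1 .
\end{align}
So the distribution of $L(t)$ determines the demand for each $0<t\le3$. As $t\to\infty$, $Z^{(t)}\to Z_2$ locally uniformly in $\re z>1/2$. By \eqref{eq:window} and Hurwitz's theorem, $Z^{(t)}$ has a zero there for all large $t$. For each such $t$, some other demand gives the same distribution of $L(t)$.
\end{battle}

\begin{battle}[The pair $(1/2,3)$; the demand hides]
The function $Z_3$ has a zero $z_0$ with $\re z_0>1/2$ (Lemma \ref{lem:three}). For all sufficiently small $|\varepsilon|$, the demands
\begin{align}
\lambda P(X=n)+\varepsilon(-1)^{n-1}\re\binom{z_0}{n},\quad n\ge1,
\end{align}
have one and the same census. Their batch rates are $\lambda+\varepsilon$.
\end{battle}

The tail index of $S$ does not decide these outcomes. The continuous law $\bar F(t)=(1+t/a)^{-q}$, with $q>1$, has $Z(z)=a/(qz-1)$, which has no zero. Rounding this sojourn time up to an integer gives $Z(z)=a^{qz}\zeta(qz,a)$, where $\zeta(s,a)$ is the Hurwitz zeta function. For $0<a\le1$, $\zeta(s,a)$ has zeros with $\re s>1$ exactly when $a\notin\{1/2,1\}$ \cite{DH,Cas}. Thus rounding creates twins for every other $a\in(0,1]$.

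\appendix

\section{The twin criterion}\label{app:twin}

The census is known to be compound Poisson \cite{DP,DFP}. The map from the demand to its jump measure is an integer version of the Upsilon transforms of \cite{BRT}, with binomial thinning in place of scaling. For scaling, it is shown in \cite{JMRS}, under a moment condition, that a power measure of index $\alpha$ is determined by its multiplicative convolution with a given measure if and only if the Mellin transform of the latter has no zero on the line $\re z=\alpha$. The oscillating perturbation in Theorem \ref{thm:twin}(ii) follows the idea of their counterexamples.

Here the demand need not be a power law, and a whole half-plane matters, because a perturbation on the integers has to be dominated only at infinity. For uniqueness we continue a transform analytically across a strip, which is a classical device for convolution equations on a half-line; compare \cite{Nym}.

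Let $M(t)$ be the number of customers of one batch who are still present at age $t$. Given $X$, it is binomial with parameters $X$ and $\bar F(t)$. The right side of \eqref{eq:census} equals $\sum_{j\ge1}\Lambda_j\{1-(1-u)^j\}$, where
\begin{align}
\Lambda_j=\lambda\int_0^\infty P(M(t)=j)\,dt .
\end{align}
Hence twins have the same sequence $\Lambda$.

\begin{lemma}\label{lem:small}
Let $r>\sigma_0$ and $\sum_n n^r\nu_n<\infty$. If $\nu'$ is a twin of $\nu$, then $\sum_n n^r\nu'_n<\infty$, and $g_\nu(u)-g_{\nu'}(u)=o(u^r)$ as $u\downarrow0$.
\end{lemma}

\begin{proof}
If $r\le1$, Jensen's inequality gives $E[M(t)^r]\le E[X^r]\bar F(t)^r$. If $r>1$, the bound $M(t)^r\le X^{r-1}M(t)$ gives $E[M(t)^r]\le E[X^r]\bar F(t)$. In both cases $\sum_jj^r\Lambda_j<\infty$.

Choose $t_0>0$ with $\bar F(t_0)\ge1/2$. At any age up to $t_0$, at least half of a batch remains with probability at least $1/2$. Computing $\Lambda$ from $\nu'$, we obtain
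\begin{align}
\sum_jj^r\Lambda_j\ge t_0\,2^{-r-1}\sum_nn^r\nu'_n ,
\end{align}
which proves the first claim.

Let $k=\lfloor r\rfloor$. For integers $1\le m\le k$,
\begin{align}
\sum_j\binom jm\Lambda_j=Z(m)\sum_n\binom nm\nu_n ,
\end{align}
and likewise for $\nu'$. Since $0<Z(m)<\infty$, these binomial moments of $\nu$ and $\nu'$ agree. Therefore $g_\nu-g_{\nu'}=\sum_n(\nu'_n-\nu_n)R_n$, where
\begin{align}
R_n(u)=(1-u)^n-\sum_{m=0}^k\binom nm(-u)^m .
\end{align}
Taylor's theorem gives $|R_n(u)|\le(nu)^{k+1}$ and $|R_n(u)|\le2(nu)^k$ on $[0,1]$. Thus $|R_n(u)|/u^r\le2n^r$, and $R_n(u)/u^r\to0$ for each $n$. Dominated convergence proves the second claim.
\end{proof}

We use the following theorem of Krein \cite{Krein}. If an entire function is a quotient of two bounded analytic functions in each of the two open half-planes bounded by some line, then it is of exponential type.

\begin{theorem}\label{thm:twin}
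Consider the queue of Section \ref{sec:census}.

(i) Let $E[X^r]<\infty$ for some $r>\sigma_0$. If the demand has a twin, then $Z$ has a zero $z_0$ with $\re z_0>r$ and $E[X^{\re z_0}]=\infty$.

(ii) Let $z_0$ be a zero of $Z$, and put $\delta_n=(-1)^{n-1}\re\binom{z_0}n$ for $n\ge1$. The positive and negative parts $\delta^+$ and $\delta^-$ are twins with disjoint supports, and they have finite moments of all orders below $\re z_0$. If $\nu$ is stable and $\inf_nn^{1+\re z_0}\nu_n>0$, then $\nu+\varepsilon\delta$ is a twin of $\nu$, with batch rate $\lambda+\varepsilon$, for all sufficiently small $\varepsilon\ne0$.
\end{theorem}

\begin{proof}
(i) Let $\nu'$ be a twin of $\nu$. Set $d=g_\nu-g_{\nu'}$ on $[0,1]$ and $d=0$ on $(1,\infty)$. Fix $\sigma_0<a<c<r$. By Lemma \ref{lem:small},
\begin{align}\label{eq:D}
D(z)=\int_0^1d(u)u^{-z-1}\,du
\end{align}
is analytic for $\re z<r$ and bounded for $\re z\le c$.

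For $u>0$, let $\Delta(u)=\int_0^\infty d(u\bar F(t))\,dt$. Since $|d(u)|\le Cu^a$ for all $u\ge0$, we have $|\Delta(u)|\le CZ(a)u^a$. By \eqref{eq:census}, $\Delta$ vanishes on $(0,1]$. Hence
\begin{align}
N(z)=\int_0^\infty\Delta(u)u^{-z-1}\,du
\end{align}
is analytic for $\re z>a$ and bounded for $\re z\ge c$. In the strip $a<\re z<r$ the double integral defining $N$ converges absolutely, and the substitution $v=u\bar F(t)$ gives
\begin{align}
N(z)=Z(z)D(z).
\end{align}
So $N/Z$ continues $D$ to a meromorphic function on the whole plane. Each of its poles is a zero of $Z$ with real part at least $r$.

Suppose that there is no pole. Then $D$ is entire and bounded for $\re z<c$. For $\re z>c$ it is the quotient of the bounded functions $N$ and $Z$. By Krein's theorem, $D$ is of exponential type. Now
\begin{align}
D(c+i\tau)=\int_0^\infty d(e^{-x})e^{cx}e^{i\tau x}\,dx ,
\end{align}
and $d(e^{-x})e^{cx}$ is integrable and square integrable. By the Paley--Wiener theorem it has compact support, so $d$ vanishes on an interval $(0,u_0)$. On $(0,1]$, $d$ is a convergent power series in $1-u$, whose $n$-th coefficient is $\nu'_n-\nu_n$ for $n\ge1$. Thus $\nu=\nu'$, a contradiction.

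So $D$ has a pole $z_0$. Suppose that $E[X^{\re z_0}]<\infty$. Lemma \ref{lem:small} then gives $d(u)=o(u^{\re z_0})$. Hence \eqref{eq:D} holds for all $\re z<\re z_0$, and $D(z_0-\eta)=o(1/\eta)$ as $\eta\downarrow0$. This is impossible at a pole. Therefore $E[X^{\re z_0}]=\infty$, and in particular $\re z_0>r$.

(ii) We have $\delta_n=O(n^{-1-\re z_0})$. This gives the stated moments, and hence the stability, of $\delta^+$ and $\delta^-$. The binomial series gives
\begin{align}
\sum_{n=1}^\infty\delta_n\{1-(1-u)^n\}=\re u^{z_0},\quad0\le u\le1 ,
\end{align}
and in particular $\sum_n\delta_n=1$. Moreover,
\begin{align}
\int_0^\infty\re\{(u\bar F(t))^{z_0}\}\,dt=\re\{u^{z_0}Z(z_0)\}=0 .
\end{align}
Thus the right side of \eqref{eq:census} is the same for $\delta^+$ and $\delta^-$. Since $\delta^+\ne0$, also $\delta^-\ne0$, and the two are twins. Under the hypothesis on $\nu$, the sequence $\nu+\varepsilon\delta$ lies between $\nu/2$ and $2\nu$ for small $|\varepsilon|$. It is therefore a stable demand, and it has the same census as $\nu$.
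\end{proof}

\begin{corollary}\label{cor:twin}
The equivalence \eqref{eq:criterion} holds for every $r>\sigma_0$, and every demand with all moments finite is determined. If $X$ has the discrete fractional power law of order $p>\sigma_0$, then the demand has a twin if and only if $Z$ has a zero with $\re z\ge p$. In that case it has twins with other batch rates.
\end{corollary}

\begin{proof}
The first sentence is immediate from Theorem \ref{thm:twin}. For the power law, $E[X^r]<\infty$ exactly when $r<p$, and $\inf_nn^{1+p}\nu_n>0$. So (i) gives necessity and (ii) gives the rest.
\end{proof}

\begin{remark}
Theorem \ref{thm:twin}(i) does not cover stable demands that have no finite moment of order greater than $\sigma_0$. We leave their uniqueness open. Note also that twins share only the distribution of $L$ at a single time. If $S\ge1$, the stationary counts at times $0$ and $1$ form a compound Poisson vector whose jump measure has mass $\nu_n$ at $(0,n)$, so their joint distribution does determine the demand.
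\end{remark}

\section{Locating the zeros}\label{app:zeros}

We begin with a condition that excludes zeros. With $\sigma=0$ it covers nondecreasing hazard rates.

\begin{lemma}
Let $S$ have a positive continuous hazard rate $h$ on $(0,\infty)$. If $\bar F^{\sigma}/h$ is nonincreasing for some $\sigma\ge0$, then $Z$ has no zero with $\re z>\sigma$.
\end{lemma}

\begin{proof}
By symmetry we may take $\tau=\im z>0$. The substitution $y=-\log\bar F(t)$ gives $Z(z)=\int_0^\infty e^{-i\tau y}\phi(y)\,dy$, where $\phi(y)=\bar F(t)^{\re z}/h(t)$ is integrable and strictly decreasing. Pairing successive half-periods of the sine shows that $\im Z(z)<0$.
\end{proof}

For the rest of the paper, $S$ is integer valued and $P(S=1)>0$. Write $b_k=1/P(S>k)$ for those $k\ge0$ with $P(S>k)>0$. Then $1=b_0<b_1\le b_2\le\cdots$ and $Z(z)=\sum_kb_k^{-z}$.

Let $G$ be the multiplicative group generated by the $b_k$. A \emph{character} is a homomorphism from $G$ to the unit circle. A \emph{valuation} is a homomorphism $v:G\to\mathbb Z$ with $v(b_k)\ge0$ for all $k$. A \emph{weight} is a complex sequence $\chi$ with $\chi_0=1$ and $|\chi_k|\le1$. For a weight, put
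\begin{align}
Z_\chi(z)=\sum_k\chi_kb_k^{-z}.
\end{align}
Note that $Z_\chi(z)\to1$ as $\re z\to\infty$, uniformly in $\chi$.

The next lemma lets us prove that $Z$ has a zero by finding one for a suitable $Z_\chi$. It is a form of Bohr's method, and the use of weights inside the unit disc goes back to \cite{HW}. We include the short proof.

\begin{lemma}\label{lem:bohr}
Fix $\sigma\ge\sigma_0$. Call a weight $\chi$ good if $Z_\chi$ has no zero with $\re z>\sigma$.

(a) A pointwise limit of good weights is good.

(b) If $\chi$ is good and $\psi$ is a character, then $\chi_k\psi(b_k)$ is good.

(c) If $\chi$ is good, $v$ is a valuation and $|w|\le1$, then $\chi_kw^{v(b_k)}$ is good. Here $0^0=1$.
\end{lemma}

\begin{proof}
(a) The series converge locally uniformly in $\re z>\sigma$, and the limit is not identically zero. Apply Hurwitz's theorem.

(b) For real $\tau$ the weight $\chi_kb_k^{-i\tau}$ is good, since it only shifts $Z_\chi$ vertically. Any finitely many $b_k$ generate a free abelian group, and the logarithms of a basis are linearly independent over $\mathbb Q$. By Kronecker's theorem there are real $\tau_n$ with $b_k^{-i\tau_n}\to\psi(b_k)$ for all $k$. Apply (a).

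(c) Let $f(z,w)=\sum_k\chi_kw^{v(b_k)}b_k^{-z}$. It is continuous for $\re z>\sigma$ and $|w|\le1$, and analytic in $|w|<1$. By (b) it does not vanish when $|w|=1$. The winding number of $f(z,\cdot)$ along the unit circle is therefore independent of $z$, and it is zero when $\re z$ is large. By the argument principle, $f(z,\cdot)$ has no zero in the disc.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $S$ be integer valued with $P(S=1)>0$, and let $r>\sigma_0$. If $Z(r)\le2$, then $Z$ has no zero with $\re z>r$. If $Z(r)>2$ and the numbers $\log b_k$, $k\ge1$, are linearly independent over $\mathbb Q$, then it has such a zero.
\end{theorem}

\begin{proof}
In the first case, $|Z(z)-1|\le Z(\re z)-1<1$ for $\re z>r$. In the second case there is a character with $\psi(b_k)=-1$ for all $k\ge1$. The corresponding series is $2-Z(z)$, which has a real zero greater than $r$. By Lemma \ref{lem:bohr}(b) with $\sigma=r$, the constant weight $1$ is not good.
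\end{proof}

The independence holds for Lebesgue almost every distribution on $\{1,\dots,m\}$, which proves the statement in Section \ref{sec:census}.

\section{Zeros for the discrete fractional power law}\label{app:power}

Now let $b_k$ be given by \eqref{eq:bk}. When $q$ is algebraic, the $b_k$ may satisfy multiplicative relations, and Theorem \ref{thm:generic} is not enough. Cassels \cite{Cas} overcame a similar difficulty for $\zeta(s,a)$ by using primes that divide only one of the first terms. In our product, when $q$ is not an integer, a large prime that enters at index $j$ stays in a long block of terms.

Call an index $j\ge1$ \emph{fresh} if there is a valuation $v_j$ with
\begin{equation}
\begin{aligned}
v_j(b_k)&=0&&(k<j),\\
v_j(b_k)&=v_j(b_j)>0&&(j\le k\le2j).
\end{aligned}
\end{equation}
Below, $\ell$ denotes a prime and $\operatorname{ord}_\ell$ is the $\ell$-adic order. We use two standard facts about the number $\rho(m)$ of roots modulo $m$ of an irreducible polynomial in $\mathbb Z[T]$ \cite{Nag}. The numbers $\rho(\ell^m)$ are bounded, and $\sum_{\ell\le y}\rho(\ell)(\log\ell)/\ell=\log y+O(1)$.

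\begin{lemma}\label{lem:fresh}
If $q>1$ is not an integer, then $(x,1.1x]$ contains a fresh index for all large $x$.
\end{lemma}

\begin{proof}
If $q$ is transcendental, regard the elements of $G$ as rational functions of $q$, and let $v_j$ be the order of vanishing at $-j$. Then $v_j(b_k)=1_{\{k\ge j\}}$, so every index is fresh.

Let $q$ be algebraic, and let $f\in\mathbb Z[T]$ be irreducible with $f(-q)=0$. We claim that, for large $x$, there are an integer $j\in(x,1.1x]$ and a prime $\ell>2j$ dividing $f(j)$.

If $q=m/n$ in lowest terms, then $n\ge2$ and we may take $f(j)=nj+m>2j$. By the prime number theorem for arithmetic progressions, $f(j)$ is prime for some $j\in(x,1.1x]$.

If $\deg f\ge2$, we use Chebyshev's argument, as in \cite{Nag}. The product $\Pi=\prod_{x<j\le1.1x}|f(j)|$ satisfies $\log\Pi\sim0.1(\deg f)\,x\log x$. If all its prime factors were at most $3x$, we would have
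\begin{equation}
\begin{aligned}
\log\Pi&\le\sum_{\ell\le3x}\sum_m\rho(\ell^m)\left(\frac{0.1x}{\ell^m}+1\right)\log\ell\\
&\le0.1\,x\log x+O(x),
\end{aligned}
\end{equation}
where $m$ runs from $1$ to $O(\log x/\log\ell)$. This is a contradiction, and the claim follows.

For large $x$, the prime $\ell$ divides neither the discriminant nor the leading coefficient of $f$. By Hensel's lemma, $f$ has a root $\xi\in\mathbb Z_\ell$ with $\xi\equiv j\pmod\ell$. Embed $\mathbb Q(q)$ in $\mathbb Q_\ell$ by $q\mapsto-\xi$, and let $v_j$ be the $\ell$-adic order of the image. Binomial polynomials map $\mathbb Z_\ell$ into itself, so $v_j(b_k)\ge0$ for all $k$. For $1\le i\le2j<\ell$, we have $v_j(i)=0$, while $v_j(q+i)$ is positive for $i=j$ and zero otherwise. Hence $j$ is fresh.
\end{proof}

\begin{lemma}\label{lem:three}
The function $Z_3$ has a zero with $\re z>1/2$.
\end{lemma}

\begin{proof}
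Suppose not. By Lemma \ref{lem:bohr}(a) and (c) with $\sigma=1/2$, every weight $\chi_k=\prod_\ell w_\ell^{\operatorname{ord}_\ell b_k}$ with $|w_\ell|\le1$ is good. Take $w_\ell=0$ for $\ell\notin\{2,5,7\}$.

By St{\o}rmer's theorem \cite{Leh}, the positive integers $n$ for which $n(n+1)$ has no prime factor above $7$ are $1,\dots,9$, $14$, $15$, $20$, $24$, $27$, $35$, $48$, $49$, $63$, $80$, $125$, $224$, $2400$ and $4374$. Since $b_k=(k+1)(k+2)(k+3)/6$, a nonzero $\chi_k$ requires both $k+1$ and $k+2$ to be in this list, and $3\nmid b_k$. This leaves
\begin{align}
b_k\in\{1,4,10,20,35,56,560,19600\}.
\end{align}
With $x=w_22^{-z}$, $y=w_55^{-z}$ and $\xi=w_77^{-z}$, we obtain $Z_\chi(z)=A+B\xi+x^4y^2\xi^2$, where
\begin{equation}
\begin{aligned}
A&=1+x^2+xy+x^2y,\\
B&=y+x^3+x^4y .
\end{aligned}
\end{equation}

Consider $x=(-1+7i)/10$ and $y=(2+i)/5$, so that $|x|^2=1/2$ and $|y|^2=1/5$. Then, exactly,
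\begin{equation}
\begin{aligned}
A&=0.176-0.032i,\\
B&=0.60344-0.02608i,
\end{aligned}
\end{equation}
and $|x^4y^2|=0.05$. On the circle $|\xi|=1/3$ we have $|B\xi|>0.2$ and $|A+x^4y^2\xi^2|<0.19$. These inequalities persist when $x$ and $y$ are shrunk slightly. By Rouch\'e's theorem, the polynomial then vanishes at a point with $|x|<2^{-1/2}$, $|y|<5^{-1/2}$ and $|\xi|<1/3<7^{-1/2}$. This point corresponds to a real $z$ slightly above $1/2$ and to values $w_2,w_5,w_7$ in the unit disc. The resulting weight is not good, a contradiction.
\end{proof}

\begin{theorem}\label{thm:power}
For every real $q>1$, we have $1/q<p^*(q)\le\bar p(q)$. If $q$ is transcendental, then $p^*(q)=\bar p(q)$. Moreover, $p^*(2)<\bar p(2)=1$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:generic} gives the upper bound. For transcendental $q$, the valuations $v_j(b_k)=1_{\{k\ge j\}}$ show that the $\log b_k$, $k\ge1$, are linearly independent, so the same theorem gives equality.

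For $q=2$ we have $b_2=6$ and $b_7=36$. If $\theta=6^{-\re z}\le1/4$, then $\re(6^{-z}+36^{-z})\ge-\theta+\theta^2$, and hence
\begin{align}
\re Z_2(z)\ge2-Z_2(\re z)+2\theta^2 .
\end{align}
The right side depends only on $\re z$ and is positive for $\re z\ge1$. By continuity it is positive for $\re z\ge1-\eta$ with some $\eta>0$. Thus $p^*(2)<1$.

It remains to prove $p^*(q)>1/q$. Lemma \ref{lem:three} covers $q=3$. For any other $q$, suppose that $Z_q$ has no zero. Then the constant weight is good in Lemma \ref{lem:bohr} with $\sigma=1/q$.

\emph{Integer $q$.} It suffices to produce a real good weight whose averages $n^{-1}\sum_{k<n}\chi_k$ have a negative limit. Indeed, \eqref{eq:bk} and partial summation then give $Z_\chi(s)\to-\infty$ as $s\downarrow1/q$. Since $Z_\chi(s)\to1$ as $s\to\infty$, the series has a real zero, which is a contradiction.

For $q=2$, let $\chi_k$ be the Legendre symbol of $b_k$ modulo $7$. It is the product of $0^{\operatorname{ord}_7b_k}$ and a character, namely the Legendre symbol of the part prime to $7$. So it is good. It repeats the values $1,-1,-1,-1,1,0,0$, whose average is $-1/7$.

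For $q\ge4$, Bertrand's postulate gives a prime with $q<\ell<2q-2$. The weight $\chi_k=(-1)^{\operatorname{ord}_\ell b_k}$ is good. At most one factor of $q!\,b_k=(k+1)\cdots(k+q)$ is divisible by $\ell$, so the set of $k$ with $\operatorname{ord}_\ell b_k\ge m$ has density $q/\ell^m$ for each $m\ge1$. The order is therefore odd on a set of density $q/(\ell+1)>1/2$, and the limiting average is negative.

\emph{Non-integer $q$.} By Lemma \ref{lem:fresh}, we can choose arbitrarily large fresh indices $J$ and $K$ with $1.5J<K\le2J$. For $|w|\le1$, the weight
\begin{align}
\chi_k=w^{v_J(b_k)}\prod_{j\ge K,\ j\text{ fresh}}0^{v_j(b_k)}
\end{align}
is good by Lemma \ref{lem:bohr}(a) and (c). The product equals $1$ for $k<K$. For $k\ge K$, the largest fresh index $j\le k$ satisfies $j\ge K$ and $k\le2j$, so the product is $0$. Hence $Z_\chi=U+w^{v_J(b_J)}V$, where
\begin{align}
U(z)=\sum_{k<J}b_k^{-z},\qquad V(z)=\sum_{J\le k<K}b_k^{-z}.
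\end{align}
As $w$ is arbitrary, $|U|>|V|$ for $\re z>1/q$. By continuity,
\begin{align}\label{eq:UV}
|U(z)|\ge|V(z)|\quad\text{for }\re z=1/q .
\end{align}

We contradict \eqref{eq:UV} by showing that $U$ almost vanishes near $1/q$, as the partial sums of the Riemann zeta function do near $1$ \cite{Lev}. Let $\kappa=\Gamma(q+1)^{1/q}$ and $\beta_k=\kappa b_k^{1/q}$, so that $\beta_k=k+O(1)$ by \eqref{eq:bk}. For $z=(1+i\tau)/q$ we have $b_k^{-z}=\kappa^{1+i\tau}\beta_k^{-1-i\tau}$. The series
\begin{align}
H(\tau)=\sum_{k=0}^\infty\left(\beta_k^{-1-i\tau}-\int_{k+1}^{k+2}x^{-1-i\tau}\,dx\right)
\end{align}
converges uniformly for $|\tau|\le1$, because its terms are $O(k^{-2})$. So $H$ is continuous, and $H(0)$ is real. Choose
\begin{align}
\tau=\frac{2\pi}{\log(J+1)+H(0)},
\end{align}
so that $(J+1)^{-i\tau}=e^{i\tau H(0)}$. As $J\to\infty$, we have $\tau\to0$ and
\begin{align}
\sum_{k<J}\beta_k^{-1-i\tau}=H(\tau)+\frac{1-e^{i\tau H(0)}}{i\tau}+o(1)\to0 .
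\end{align}
Thus $U(z)\to0$. On the other hand, $\beta_k^{-i\tau}=J^{-i\tau}\{1+o(1)\}$ uniformly for $J\le k<K$, which gives
\begin{align}
|V(z)|=\kappa\log(K/J)+o(1)\ge\kappa\log1.5+o(1).
\end{align}
This contradicts \eqref{eq:UV} for large $J$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Toy} H. Toyoizumi, The Battle of Infinity: Explosive Demand Surge vs Gigantic Service Providers, arXiv:2008.13360 (2020).

\bibitem{Cong} T. D. Cong, On the $M^X/G/\infty$ queue by heterogeneous customers in a batch, J. Appl. Probab. \textbf{31}, 280 (1994).

\bibitem{YPM} M. Yajima, T. Phung-Duc, and H. Masuyama, The stability condition of BMAP/M/$\infty$ queues, arXiv:1612.06545 (2016).

\bibitem{MT} S. Mehra and P. G. Taylor, Open networks of infinite server queues with non-homogeneous multivariate batch Poisson arrivals, arXiv:2303.16120 (2023).

\bibitem{BP} N. H. Bingham and S. M. Pitts, Non-parametric estimation for the $M/G/\infty$ queue, Ann. Inst. Statist. Math. \textbf{51}, 71 (1999).

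\bibitem{Gol} A. Goldenshluger, Nonparametric estimation of the service time distribution in the $M/G/\infty$ queue, Adv. Appl. Probab. \textbf{48}, 1117 (2016).

\bibitem{JMRS} M. Jacobsen, T. Mikosch, J. Rosi\'nski, and G. Samorodnitsky, Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws, Ann. Appl. Probab. \textbf{19}, 210 (2009).

\bibitem{DH} H. Davenport and H. Heilbronn, On the zeros of certain Dirichlet series, J. London Math. Soc. \textbf{11}, 181 (1936).

\bibitem{Cas} J. W. S. Cassels, Footnote to a note of Davenport and Heilbronn, J. London Math. Soc. \textbf{36}, 177 (1961).

\bibitem{Sib} M. Sibuya, Generalized hypergeometric, digamma and trigamma distributions, Ann. Inst. Statist. Math. \textbf{31}, 373 (1979).

\bibitem{DP} A. Daw and J. Pender, On the distributions of infinite server queues with batch arrivals, arXiv:1805.02117 (2018).

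\bibitem{DFP} A. Daw, B. Fralix, and J. Pender, Non-stationary queues with batch arrivals, arXiv:2008.00625 (2020).

\bibitem{BRT} O. E. Barndorff-Nielsen, J. Rosi\'nski, and S. Thorbj{\o}rnsen, General $\Upsilon$-transformations, ALEA Lat. Am. J. Probab. Math. Stat. \textbf{4}, 131 (2008).

\bibitem{Nym} B. Nyman, \emph{On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces}, thesis, Uppsala University (1950).

\bibitem{Krein} M. G. Krein, A contribution to the theory of entire functions of exponential type, Izv. Akad. Nauk SSSR Ser. Mat. \textbf{11}, 309 (1947). See also M. Rosenblum and J. Rovnyak, \emph{Topics in Hardy Classes and Univalent Functions} (Birkh\"auser, 1994), Chap.~6.

\bibitem{HW} E. Hewitt and J. H. Williamson, Note on absolutely convergent Dirichlet series, Proc. Amer. Math. Soc. \textbf{8}, 863 (1957).

\bibitem{Nag} T. Nagell, G\'en\'eralisation d'un th\'eor\`eme de Tchebycheff, J. Math. Pures Appl. (8) \textbf{4}, 343 (1921).

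\bibitem{Leh} D. H. Lehmer, On a problem of St{\o}rmer, Illinois J. Math. \textbf{8}, 57 (1964).

\bibitem{Lev} N. Levinson, Asymptotic formula for the coordinates of the zeros of sections of the zeta function, $\zeta_N(s)$, near $s=1$, Proc. Natl. Acad. Sci. USA \textbf{70}, 985 (1973).

\end{thebibliography}

\end{document}
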